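\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,latexsym,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{notation}{Notation}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}
\begin{document}

\title{The Exact Minimum-Degree Threshold for\\ Perfect Fair-Triangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many pairs of vertices can be forbidden before a perfect fair-triangle packing ceases to exist.
Let $G$ be a graph on $3n$ vertices, of which $r$ are red and the others blue, where $n \le r \le \frac32 n$.
A {\em perfect fair-triangle packing} divides the vertices into $n$ triangles of $G$, none of them monochromatic.

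We determine, for every such $n$ and $r$, the least minimum degree that forces this packing. It is
\[
\max\left\{\left\lceil \frac{8n-r-2}{3}\right\rceil,\ \left\lceil \frac{3n+r-1}{2}\right\rceil\right\},
\]
except that it is smaller by one when $r=\frac32 n$ and $4$ divides $n$.
This is a fair counterpart of the Corr\'adi--Hajnal theorem, and it extends a theorem of Egawa, Enomoto, Faudree, Li and Schiermeyer from $r=n$ to all feasible color ratios.
The threshold is not monotone in $r$.
As a fraction of the number of vertices, it falls asymptotically from $\frac79$ at the ratio $1:2$ to $\frac{11}{15}$ at the ratio $7:8$, and then rises to $\frac34$ at the ratio $1:1$.
Whenever $G$ meets the threshold, our proof finds the packing deterministically in $O(n^2)$ time.
\\\\
\textbf{Keywords: } Triangle packing; fairness; minimum degree; equitable coloring; exchange algorithms
\end{abstract}

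\section{Introduction}\label{sec:intro}

\subsection{Model and motivation}

Suppose that $3n$ people of two kinds, red and blue, are to form $n$ committees of three, and that both kinds must sit on every committee.
Gong, Chen and Mumey~\cite{GCM26}, drawing on fair clustering~\cite{CKL17}, call such an arrangement a {\em perfect fair-triangle packing}.
They study the problem of finding a heaviest one in an edge-weighted complete graph (abbreviated as PFTP).
In a complete graph, existence is a matter of counting: each color needs at least $n$ vertices.
Their algorithms depend on this, because they finish partial solutions by adding arbitrary edges.

Some pairs of people, however, may be unable to serve together.
The graph of permitted pairs is then no longer complete, and the reduction in~\cite[Theorem~1]{GCM26} shows that even existence becomes NP-complete.
We therefore ask the following question.
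{\em How many forbidden partners may each person have, if a perfect fair-triangle packing is to exist no matter which pairs are forbidden?}

Without fairness, the answer is $n-1$~\cite{CH63}.
With fairness, it depends on the number $r$ of red vertices, where we take red to be the minority color.
One might expect the task to become easier as the two colors approach equal size.
We show that this is true only up to about $r=\frac75 n$.

\subsection{Related work}\label{sec:related}

Our question lies between fair packing and the extremal theory of graph tilings.
None of the results below is needed in our proofs.

\medskip\noindent
{\bf Perfect fair-triangle packing: }
Gong {\em et al.}~\cite{GCM26} introduced PFTP and proved it NP-hard.
They approximated it within $\frac13$ deterministically and within $\frac{16}{47}-\epsilon$ in expectation.
They also observed that the bichromatic edges of a perfect fair-triangle packing form $n$ disjoint paths of length two.
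The first phase of our algorithm looks for such paths.

\medskip\noindent
{\bf Degree conditions for triangle packing: }
Corr\'adi and Hajnal~\cite{CH63} proved that minimum degree $2n$ forces $n$ disjoint triangles in a graph on $3n$ vertices.
Hajnal and Szemer\'edi~\cite{HS70} extended this to larger cliques.
Magyar and Martin~\cite{MM02} treated tripartite host graphs, and Bush and Zhao~\cite{BZ12} treated tilings of bipartite host graphs with equal sides.

The closest earlier result is due to Egawa, Enomoto, Faudree, Li and Schiermeyer~\cite{EEF03}, who studied $2$-factors in which every cycle contains a specified vertex.
For $3n$ vertices, $n$ of them specified, their theorem says that minimum degree $\frac{7n-2}{3}$ forces $n$ disjoint triangles with one specified vertex each.
This is the case $r=n$ of our question, in which all triangles have the same color pattern.
When $r>n$, both patterns occur, red vertices must be paired with each other, and a divisibility obstruction eventually takes over.
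We know of no earlier determination of the threshold in this range.

\medskip\noindent
{\bf Strong and equitable colorings: }
Split the vertices into three sets of size $n$, one entirely red and another entirely blue.
A proper $n$-coloring of the complement graph that uses every color on each set is called a {\em strong coloring}, and it yields a perfect fair-triangle packing.
In this way Haxell's theorem~\cite{Hax04} allows about $\frac n3$ forbidden partners per vertex.
The theorem of Axenovich and Martin~\cite{AM06} allows about $\frac n2$, which is the limit for strong colorings.
More recently, Barman and Viswanathan~\cite{BV26} and Haviv~\cite{Hav26} studied proper colorings that are balanced with respect to vertex weights or preferences.
The general degree bound in~\cite{Hav26} again corresponds to about $\frac n3$.
By comparison, our exact answer ranges from about $\frac23 n$ to about $\frac45 n$.

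\subsection{Our results and approaches}

Let $n\le r\le \frac32 n$.
Call the pair $(n,r)$ {\em exceptional} if $r=\frac32 n$ and $4$ divides $n$, and define
\begin{equation}\label{eq:mu}
\mu(n,r)=
\begin{cases}
\frac34 n & \text{if $(n,r)$ is exceptional,}\\[4pt]
\min\left\{\left\lfloor \frac{n+r-1}{3}\right\rfloor, \left\lfloor \frac{3n-r-1}{2}\right\rfloor\right\} & \text{otherwise.}
\end{cases}
\end{equation}
Our main result (Theorem~\ref{thm:main}) concerns graphs with $r$ red and $3n-r$ blue vertices, and has two parts:
\begin{itemize}
\parskip=0pt
\item[1.] If each vertex is nonadjacent to at most $\mu(n,r)$ others, then a perfect fair-triangle packing exists and can be found in $O(n^2)$ time.
\item[2.] For every $n$ and $r$ in this range, the guarantee fails for $\mu(n,r)+1$.
\end{itemize}
The minimum degree given in the abstract is $3n-1-\mu(n,r)$.

The two terms in~(\ref{eq:mu}) come from two constructions.
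In the language of Keevash and Mycroft~\cite{KM15}, the first is a space barrier and the second is a divisibility barrier.
The space barrier weakens as $r$ grows, while the divisibility barrier becomes cheaper to build.
They meet near $r=\frac75 n$.

The algorithm starts from any partition into triples containing both colors, and removes the forbidden pairs from the triples one at a time.
This scheme of repairing a single edge is borrowed from proofs of the Hajnal--Szemer\'edi theorem~\cite{KK08,KKMS10}.
The moves used there need not preserve fairness, so we use different ones and apply them in a fixed order.
The first phase removes the bichromatic forbidden pairs and ignores all others.
The second phase removes the monochromatic forbidden pairs without creating new forbidden pairs of either kind.
In both phases, weighted sums of the degrees of at most five vertices show that a repair involving at most four triples is available.

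The proof has three by-products.
We obtain the exact number of non-neighbors per vertex that can be tolerated when a bipartite graph with sides $r$ and $3n-r$ is to be partitioned into paths of length two (Theorem~\ref{thm:paths}).
We obtain the exact threshold for any number of colors, provided that one color covers more than $\frac{8}{15}$ and at most $\frac23$ of the vertices (Corollary~\ref{cor:colors}).
Finally, for non-exceptional $(n,r)$ and graphs meeting the threshold, a fair partition with $q$ forbidden pairs can be corrected by changing at most $16q$ triples (Corollary~\ref{cor:local}).

Section~\ref{sec:def} fixes the terminology, and Section~\ref{sec:problem} states the problem and gives the two constructions.
Sections~\ref{sec:bi} and~\ref{sec:mono} develop the two phases of the algorithm.
Section~\ref{sec:conclude} lists some open questions.

\section{Basic definitions}\label{sec:def}

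All graphs are finite and simple.
A graph $G=(V,E)$ is {\em bicolored} if every vertex is red or blue.
A pair of vertices is {\em bichromatic} if its members differ in color, and {\em monochromatic} otherwise.
As in~\cite{GCM26}, $G_{\rm x}$ is the spanning subgraph formed by the bichromatic edges of $G$, and a {\em $2$-path} is a path with two edges.
For a set $Y$, we write $Y-u+v$ for $(Y\setminus\{u\})\cup\{v\}$.

A {\em triple} is a set of three vertices, and it is {\em fair} if it contains both colors.
A fair triple is {\em red-dominant} if two of its vertices are red, and {\em blue-dominant} if two are blue.
A {\em fair partition} is a partition of $V$ into fair triples.

A {\em conflict graph} is any graph $H$ on $V$, and its edges are called {\em conflicts}.
Two distinct vertices {\em conflict} if they are adjacent in $H$, and are {\em compatible} otherwise.
The following terms are relative to $H$.
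\begin{itemize}
\parskip=0pt
\item A triple is {\em good} if it is fair and contains no conflict.
A set of vertices is {\em resolvable} if it can be partitioned into good triples.
\item A conflict is {\em internal} to a fair partition if it lies inside one of the triples.
\item A {\em solution} is a fair partition with no internal conflict.
\item A {\em near-solution} is a fair partition with exactly one internal conflict.
The triple containing that conflict is {\em defective}.
\end{itemize}
Thus the perfect fair-triangle packings of $G$ are the solutions for its complement $\overline G$.

For $v\in V$ and $Y\subseteq V$, let $e(v,Y)$ be the number of vertices of $Y$ that conflict with $v$.
For $S\subseteq V$, let $e(S,Y)=\sum_{v\in S}e(v,Y)$; the sets $S$ and $Y$ may intersect.
The maximum degree of $H$ is $\Delta(H)$.
All our counting rests on the fact that $\sum_{Y}e(v,Y)\le \Delta(H)$ when $Y$ ranges over a partition of $V$.

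Graphs are stored as adjacency matrices.
Hence we can test a set of at most nine vertices for resolvability, and resolve it if possible, in constant time.

\section{The threshold problem for fair triangles}\label{sec:problem}

A set of $3n$ vertices has a fair partition only if each color appears at least $n$ times.
We may also assume that red is not the majority color.
This leads to the following problem.

\begin{problem}\label{prob}
Given positive integers $n$ and $r$ with $n\le r\le\frac32 n$, find the largest $m$ such that every bicolored graph $G$ with $r$ red vertices, $3n-r$ blue vertices and $\Delta(\overline G)\le m$ has a perfect fair-triangle packing.
\end{problem}

\begin{notation}\label{nota}
From now on, $n$ and $r$ are as in Problem~\ref{prob}, $V$ consists of $r$ red and $3n-r$ blue vertices, and $m$ is a nonnegative integer.
Let $a=r-n$ and $b=2n-r$. Then $0\le a\le b$, and
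\[
a+b=n,\qquad 2a+b=r,\qquad a+2b=3n-r,\qquad 3a+2b=n+r .
\]
\end{notation}

Counting the red vertices gives the following fact, also noted in~\cite{GCM26}.

\begin{observation}\label{obs}
Every fair partition consists of $a$ red-dominant and $b$ blue-dominant triples.
\end{observation}

We first show that the answer to Problem~\ref{prob} is at most $\mu(n,r)$.
The next two lemmas give the divisibility barrier and the space barrier.
Both contain a complete bipartite conflict graph, which is the standard obstruction to strong colorings (see~\cite{AM06,Hav26}).

\begin{lemma}\label{lem:div}
If $2m\ge 3n-r$ and $2m>r$, then there is a graph $G$ on $V$ with $\Delta(\overline G)\le m$ such that $G_{\rm x}$ has no partition into $2$-paths.
In particular, $G$ has no perfect fair-triangle packing.
\end{lemma}
\begin{proof}
Split the blue vertices into sets $T_1,T_2$, and the red vertices into sets $S_1,S_2$, all of size at most $m$.
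The size of $S_1$ can be any integer from $\max\{0,r-m\}$ to $\min\{r,m\}$.
Since $2m>r\ge1$, this range contains two consecutive integers.
So we can arrange that $|S_1|+|T_1|$ is not divisible by $3$.

Let the non-edges of $G$ be the pairs between $S_1$ and $T_2$ and the pairs between $S_2$ and $T_1$.
Then $\Delta(\overline G)\le m$, and no edge of $G_{\rm x}$ leaves $S_1\cup T_1$.
Hence $G_{\rm x}$ has no partition into $2$-paths.
The last assertion holds because the bichromatic edges of a fair triangle form a $2$-path.
\end{proof}

\begin{lemma}\label{lem:space}
If $3m\ge n+r$ and $2a<m\le r$, then there is a graph $G$ on $V$ with $\Delta(\overline G)\le m$ that has no partition into triangles each containing a red vertex.
\end{lemma}
\begin{proof}
Choose a set $S$ of $m$ red vertices and a set $T$ of $m$ blue vertices.
Let $C$ consist of $\min\{m+1,\,3n-r-m\}$ further blue vertices, and let $D$ consist of the remaining blue vertices.
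Thus $|D|=\max\{0,\,a+2b-2m-1\}$.
Let the non-edges of $G$ be the pairs between $S$ and $T$ and the pairs inside $C$.
Then $\Delta(\overline G)\le m$.

Suppose that $G$ has a partition into $n$ triangles, each with a red vertex.
There are $n+a$ red vertices, so the triangles with two or more red vertices contain at most $2a$ red vertices in total.
Every other vertex of $S$ shares its triangle with two blue vertices.
Neither of these is in $T$ and they are not both in $C$, so one of them is in $D$.
Therefore $m\le 2a+|D|$.
If $D$ is empty, this contradicts $m>2a$.
Otherwise it gives $3m\le 3a+2b-1=n+r-1$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a graph $G$ on $V$ with $\Delta(\overline G)\le\mu(n,r)+1$ and no perfect fair-triangle packing.
\end{theorem}
\begin{proof}
Let $m=\mu(n,r)+1$.
Suppose first that $2m\ge 3n-r$, so that $2m\ge r$.
Equality $2m=r$ would give $r=\frac32 n$ and $m=\frac34 n$.
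The pair $(n,r)$ would then be exceptional, and so $m=\frac34 n+1$, a contradiction.
Hence $2m>r$ and Lemma~\ref{lem:div} applies.

Suppose next that $2m<3n-r$.
Then $(n,r)$ is not exceptional, and the minimum in~(\ref{eq:mu}) is attained by its first term.
So $3m\ge n+r$.
Subtracting the two inequalities gives $m>2r-2n=2a$.
Also $2m<3n-r\le 2r$.
Hence Lemma~\ref{lem:space} applies.
\end{proof}

\section{Removing the bichromatic conflicts}\label{sec:bi}

In this section we partition $G_{\rm x}$ into $2$-paths.
In Lemmas~\ref{lem:blue}--\ref{lem:red}, $H$ is a conflict graph with $\Delta(H)\le m$ in which {\em every conflict is bichromatic}.
For such an $H$, a fair triple is good exactly when the vertex whose color occurs once is compatible with the other two.

\subsection{Repairing a blue-dominant triple}

A single swap either repairs a blue-dominant defective triple or moves the defect to a red-dominant triple.

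\begin{lemma}\label{lem:blue}
Suppose that $3m\le 2r$, and let $\mc T$ be a near-solution whose defective triple $L$ is blue-dominant.
In $O(n)$ time, by changing $L$ and one other triple, we can obtain either a solution or a near-solution whose defective triple is red-dominant.
\end{lemma}
\begin{proof}
Let $L=\{x,c,t\}$, where $x$ is red and the internal conflict is $\{x,t\}$.
For $Y\in\mc T$, put
\[
\varphi(Y)=2e(t,Y)+e(x,Y).
\]
Then $\varphi(L)=3$ and $\sum_{Y\in\mc T}\varphi(Y)\le 3m\le 4a+2b$.
By Observation~\ref{obs}, some triple $Y\ne L$ falls under one of the following cases, since otherwise the sum would be at least $4a+2(b-1)+3$.
We find $Y$ by scanning $\mc T$.

{\em Case 1:} $Y$ is blue-dominant and $\varphi(Y)\le1$.
Then $e(t,Y)=0$, and some blue vertex $y\in Y$ is compatible with $x$.
Both $Y-y+t$ and $\{x,c,y\}$ are good, so we have a solution.

{\em Case 2:} $Y$ is red-dominant and $\varphi(Y)\le3$.
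Then $e(t,Y)\le1$.
Write $Y=\{p,q,y\}$, where $p$ and $q$ are red and $q$ is compatible with $t$.
The triple $\{q,y,t\}$ is good.
The remaining triple $\{x,c,p\}$ is red-dominant, and its only possible conflict is $\{c,p\}$.
\end{proof}

\subsection{Repairing a red-dominant triple}

We begin by recording what it takes for one good triple to block a repair.

\begin{lemma}\label{lem:block}
Let $L=\{x,c,s\}$, where $x$ and $s$ are red, $c$ is blue, and $x$ is compatible with $c$.
Let $Y$ be a good triple disjoint from $L$ such that $L\cup Y$ is not resolvable.
\begin{itemize}
\parskip=0pt
\item[\rm (i)] If $Y$ is red-dominant, then $e(s,Y)=1$ or $e(c,Y)=2$.
\item[\rm (ii)] If $Y$ is blue-dominant, then $e(s,Y)+e(x,Y)\ge2$. Moreover,
\[
2e(s,Y)+e(x,Y)+e(c,Y)\ge4\quad\text{or}\quad \bigl(e(s,Y),e(x,Y),e(c,Y)\bigr)=(0,2,1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $Y=\{p,q,y\}$ with $y$ blue.
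If the assertion fails, then $s$ is compatible with $y$, and $c$ is compatible with a red vertex of $Y$, say $p$.
Then $\{s,y,q\}$ and $\{x,c,p\}$ are good, a contradiction.

For (ii), let $Y=\{p,y_1,y_2\}$ with $p$ red.
If $s$ is compatible with $y_i$, then $x$ conflicts with $y_{3-i}$, because otherwise $\{s,y_i,p\}$ and $\{c,x,y_{3-i}\}$ are good.
This proves $e(s,Y)+e(x,Y)\ge2$.
The second assertion is clear when $e(s,Y)=2$, so two cases remain.

{\em Case 1:} $e(s,Y)=1$.
Say that $s$ is compatible with $y_1$, so that $x$ conflicts with $y_2$.
The triples $\{s,y_1,x\}$ and $\{c,p,y_2\}$ are not both good.
Hence $x$ conflicts with $y_1$, or $c$ conflicts with $p$.
Either way, $e(x,Y)+e(c,Y)\ge2$.

{\em Case 2:} $e(s,Y)=0$.
Then $e(x,Y)=2$.
The triple $\{y_1,s,y_2\}$ is good, so $\{x,c,p\}$ is not.
Hence $e(c,Y)=1$.
\end{proof}

\begin{lemma}\label{lem:red}
Suppose that $2m<3n-r$, and let $\mc T$ be a near-solution whose defective triple $L$ is red-dominant.
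In $O(n)$ time, by changing $L$ and at most two other triples, we can obtain a solution.
\end{lemma}
\begin{proof}
Let $L=\{x,c,s_1\}$, where $c$ is blue and the internal conflict is $\{c,s_1\}$.
We first test $L\cup Y$ for every other triple $Y\in\mc T$, and may assume that none of these sets is resolvable.

Consider the quantity $e(s_1,Y)+e(x,Y)$.
It equals $1$ for $Y=L$, and by Lemma~\ref{lem:block}(ii) it is at least $2$ for every blue-dominant $Y$.
Its sum over $\mc T$ is at most $2m<a+2b$.
Hence it is $0$ for some red-dominant triple $Z\ne L$, which we find by a scan.
Write $Z=\{s_2,s_3,z\}$ with $z$ blue, and let $S=\{s_1,s_2,s_3\}$.
The vertex $z$ is compatible with $x$ and with all of $S$.
By Lemma~\ref{lem:block}(i), $c$ conflicts with $s_2$ and $s_3$, and hence with all of $S$.

We now test $L\cup Z\cup Y$ for every $Y\in\mc T\setminus\{L,Z\}$.
It suffices to show that one of these sets is resolvable, so suppose that none is.
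For each $i\in\{1,2,3\}$, the triple $S-s_i+z$ is good.
Therefore $\{x,c,s_i\}\cup Y$ is not resolvable, and Lemma~\ref{lem:block} applies to $\{x,c,s_i\}$ and $Y$.
Define
\[
\psi(Y)=2e(S,Y)+3e(x,Y)+3e(c,Y)=\sum_{i=1}^3\bigl(2e(s_i,Y)+e(x,Y)+e(c,Y)\bigr).
\]
We bound $\psi(Y)$ for $Y\in\mc T\setminus\{L,Z\}$.

{\em Case 1:} $Y$ is red-dominant.
By Lemma~\ref{lem:block}(i), either $e(c,Y)=2$ or $e(S,Y)=3$.
So $\psi(Y)\ge6$.

{\em Case 2:} $Y$ is blue-dominant.
We claim that $\psi(Y)\ge12$.
Otherwise one of the three summands is less than $4$.
By Lemma~\ref{lem:block}(ii), we then have $e(s_i,Y)=0$ for some $i$, together with $e(x,Y)=2$ and $e(c,Y)=1$.
Thus $\psi(Y)=2e(S,Y)+9$, which forces $e(S,Y)\le1$.
So we can write $Y=\{p,y_1,y_2\}$, where $p$ is red and $y_1$ is compatible with all of $S$.
The three triples
\[
\{c,x,z\},\qquad \{s_i,y_2,p\},\qquad S-s_i+y_1
\]
are good and partition $L\cup Z\cup Y$.
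This contradiction proves the claim.

Finally, the three conflicts between $c$ and $S$ give $\psi(L)+\psi(Z)\ge 2\cdot3+3\cdot3=15$.
Both $L$ and $Z$ are red-dominant, so
\[
12m\ \ge\ \sum_{Y\in\mc T}\psi(Y)\ \ge\ 15+6(a-2)+12b\ >\ 6(a+2b).
\]
This contradicts $2m<a+2b$.
\end{proof}

\subsection{The exceptional case}

When $(n,r)$ is exceptional and $m=\frac34 n$, we have $2m=3n-r$, so Lemma~\ref{lem:red} does not apply.
Here we use the classical path-extension argument for Hamiltonicity (cf.~\cite{MM63}).

\begin{lemma}\label{lem:exc}
Suppose that $(n,r)$ is exceptional, and that each vertex of a graph $G$ on $V$ is nonadjacent to at most $\frac34 n$ vertices of the other color.
Then $G_{\rm x}$ can be partitioned into $2$-paths in $O(n^2)$ time.
\end{lemma}
\begin{proof}
Let $m=\frac34 n$, which is a positive multiple of $3$.
The bipartite graph $G_{\rm x}$ has $2m$ vertices on each side and minimum degree at least $m$.
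So each component has at least $m$ vertices of each color.
If $G_{\rm x}$ is disconnected, it therefore consists of two copies of $K_{m,m}$.
Each copy has a spanning path on $2m$ vertices, which we cut into $2$-paths.
Assume now that $G_{\rm x}$ is connected.
It suffices to find a spanning path of $G_{\rm x}$.

We first find a perfect matching, starting from a maximal matching.
If a red vertex $u$ and a blue vertex $v$ are unmatched, then each of them has a neighbor in at least $m$ matching edges.
There are fewer than $2m$ matching edges, so some matching edge contains a neighbor of $u$ and a neighbor of $v$.
We augment along the resulting path of length three.
The matching remains maximal, and we repeat.

Next we maintain a path $P=u_1v_1\cdots u_\ell v_\ell$ of $G_{\rm x}$ and a perfect matching $M$ on the vertices outside $P$.
Initially, $P$ is one edge of the perfect matching.
Suppose that $\ell<2m$.
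If an end of $P$ has a neighbor $w$ outside $P$, we append $w$ and its partner in $M$.
Otherwise the sets $\{i: u_1v_i\in E(G_{\rm x})\}$ and $\{i: u_iv_\ell\in E(G_{\rm x})\}$ both have size at least $m$, so they share an index $i$.
If $i\in\{1,\ell\}$, the edge $u_1v_\ell$ closes $P$ into a cycle.
If not, deleting $u_iv_i$ and adding $u_1v_i$ and $u_iv_\ell$ gives a cycle on $V(P)$.
By connectivity, some edge joins this cycle to an outside vertex $w$.
We open the cycle there and append $w$ and its partner in $M$.

Each augmentation and each extension takes $O(n)$ time, because an edge leaving the cycle can be found in a fixed spanning tree of $G_{\rm x}$.
\end{proof}

\subsection{Computing a partition into $2$-paths}

Define $\nu(n,r)=\frac34 n$ if $(n,r)$ is exceptional, and otherwise
\[
\nu(n,r)=\min\left\{\left\lfloor \frac{2r}{3}\right\rfloor,\left\lfloor\frac{3n-r-1}{2}\right\rfloor\right\}.
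\]
Since $n\le r$, we have $\mu(n,r)\le\nu(n,r)$.

\begin{theorem}\label{thm:paths}
If each vertex of a graph $G$ on $V$ is nonadjacent to at most $\nu(n,r)$ vertices of the other color, then $G_{\rm x}$ can be partitioned into $2$-paths in $O(n^2)$ time.
With $\nu(n,r)+1$ in place of $\nu(n,r)$, such a partition need not exist.
\end{theorem}
\begin{proof}
For the first assertion, Lemma~\ref{lem:exc} lets us assume that $(n,r)$ is not exceptional.
Then $m=\nu(n,r)$ satisfies $3m\le2r$ and $2m<3n-r$.
Let $H_{\rm x}$ be the graph of bichromatic non-edges of $G$.
A solution for $H_{\rm x}$ is a partition of $G_{\rm x}$ into $2$-paths.

Start with any fair partition $\mc T$, and let $I$ be the set of its internal conflicts in $H_{\rm x}$.
Initially $|I|\le2n$.
If $I$ is nonempty, pick $f\in I$, and let $H$ be $H_{\rm x}$ with the edges of $I\setminus\{f\}$ deleted.
Then $\mc T$ is a near-solution for $H$.
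Lemmas~\ref{lem:blue} and~\ref{lem:red} turn it into a solution for $H$ in $O(n)$ time, changing at most four triples.
Every conflict of $H_{\rm x}$ internal to the new partition belongs to $I\setminus\{f\}$.
So at most $2n$ such rounds are needed.

For the second assertion, let $m=\nu(n,r)+1$.
If $2m\ge3n-r$, then $2m>r$ as in the proof of Theorem~\ref{thm:lower}, and Lemma~\ref{lem:div} applies.
Otherwise $3m>2r$ and $m<r$.
Choose a set $S$ of $m$ red vertices and a set $T$ of $m$ blue vertices, and let the non-edges of $G$ be the pairs between them.
No $2$-path of $G_{\rm x}$ meets both $S$ and $T$.
In a partition into $2$-paths, at least $m-a$ paths would meet $S$ by Observation~\ref{obs}, and at least $\frac m2$ would meet $T$.
This gives $\frac32 m\le n+a=r$, a contradiction.
\end{proof}

\section{An $O(n^2)$-time algorithm at the threshold}\label{sec:mono}

After the first phase, a triple can fail to be a triangle only because of its monochromatic pair.
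We now remove these failures.
Conflict graphs in this section may contain conflicts of both kinds.

\subsection{A key lemma}

\begin{lemma}\label{lem:mono}
Let $H$ be a conflict graph with $\Delta(H)\le m$, where $3m<n+r$ and $5m<4n$.
Let $\mc T$ be a near-solution whose internal conflict is monochromatic.
In $O(n)$ time, by changing at most three triples, we can obtain a solution.
\end{lemma}
\begin{proof}
We have $3m<3a+2b\le 2a+3b$.
Exchanging the names of the colors exchanges $a$ and $b$, and the argument below uses only $3m<3a+2b$ and $5m<4n$.
So we may assume that the internal conflict joins two blue vertices $c_1$ and $c_2$.
Let $C=\{c_1,c_2\}$, and let $L=\{c_1,c_2,s\}$ be the defective triple.
The vertex $s$ is red and is compatible with both $c_1$ and $c_2$.

For $Y\in\mc T$, let $Y^\circ=Y$ if $Y$ is red-dominant, and let $Y^\circ$ be the set of the two blue vertices of $Y$ otherwise.
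Replacing any vertex of $Y^\circ$ by a blue vertex keeps $Y$ fair.
By Observation~\ref{obs},
\begin{equation}\label{eq:sum}
\sum_{Y\in\mc T}|Y^\circ|=3a+2b .
\end{equation}
We first test $L\cup Y$ for every other triple $Y\in\mc T$, and may assume that none of these sets is resolvable.

\medskip\noindent
{\bf Claim 1.} {\em If $Y\ne L$ and $e(C,Y)\le1$, then $s$ conflicts with every vertex of $Y^\circ$.}

Let $u\in Y^\circ$.
If $u$ conflicts with a vertex of $C$, let $c_i$ be that vertex.
Otherwise choose $c_i$ with $e(c_i,Y)=0$.
In both cases, $Y-u+c_i$ is good and $u$ is compatible with $c_{3-i}$.
Since $L\cup Y$ is not resolvable, the fair triple $\{u,s,c_{3-i}\}$ is not good.
So $u$ conflicts with $s$, and Claim~1 holds.

\medskip
We next find a triple $Z$ with $e(C,Z)=0$.
If there were none, then Claim~1 and $e(C,L)=2$ would give $2e(C,Y)+e(s,Y)\ge4$ for every $Y\in\mc T$.
Summing over $\mc T$ would give $5m\ge4n$, contrary to our assumption.
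So a scan finds $Z$.

Fix a blue vertex $t\in Z$.
Then $t\in Z^\circ$, so $t$ conflicts with $s$ by Claim~1.
Moreover, $t$ is compatible with $c_1$ and $c_2$, and both $Z-t+c_1$ and $Z-t+c_2$ are good.
We now test $L\cup Z\cup Y$ for every $Y\in\mc T\setminus\{L,Z\}$.
It suffices to show that one of these sets is resolvable, so suppose that none is.

\medskip\noindent
{\bf Claim 2.} {\em Let $Y\in\mc T\setminus\{L,Z\}$ and $u\in Y^\circ$.
If $t$ is compatible with both vertices of $Y\setminus\{u\}$, then $u$ conflicts with $s$ or with both vertices of $C$.}

Otherwise $u$ is compatible with $s$ and with some $c_j$.
Then $Y-u+t$, $Z-t+c_{3-j}$ and $\{u,s,c_j\}$ are good and partition $L\cup Z\cup Y$.
So Claim~2 holds.

\medskip\noindent
{\bf Claim 3.} {\em Let $\omega(Y)=e(s,Y)+e(t,Y)+\frac12e(C,Y)$. Then $\omega(Y)\ge|Y^\circ|$ for every $Y\in\mc T$.}

For $Y=L$, we have $e(t,L)=1$ and $e(C,L)=2$, so $\omega(L)=2=|L^\circ|$.
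If $e(C,Y)\le1$, the inequality follows from Claim~1; this includes $Y=Z$.
So let $Y\notin\{L,Z\}$ and $e(C,Y)\ge2$.

{\em Case 1:} $e(t,Y)=0$.
By Claim~2, each vertex of $Y^\circ$ contributes at least $1$ to $e(s,Y)+\frac12e(C,Y)$.
Hence $\omega(Y)\ge|Y^\circ|$.

{\em Case 2:} $e(t,Y)\ge1$.
Then $\omega(Y)\ge2$.
So Claim~3 can fail only if $Y$ is red-dominant and $\omega(Y)<3$, which means that
\[
e(t,Y)=1,\qquad e(s,Y)=0,\qquad e(C,Y)\le3 .
\]
Let $u$ be the vertex of $Y$ that conflicts with $t$.
By Claim~2, $u$ conflicts with both vertices of $C$.
Choose a red vertex $y\in Y\setminus\{u\}$.
It is compatible with $t$, and since $e(C,Y)\le3$, it is compatible with some $c_j$.
The three triples
\[
\{c_j,t,y\},\qquad Z-t+c_{3-j},\qquad Y-y+s
\]
are good and partition $L\cup Z\cup Y$.
This contradiction proves Claim~3.

\medskip
By Claim~3 and~(\ref{eq:sum}), $3m\ge\sum_{Y\in\mc T}\omega(Y)\ge3a+2b$.
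This contradicts $3m<3a+2b$, so one of the tests succeeds.
\end{proof}

The lemma shows that, in a sufficiently dense graph, the bichromatic edges alone decide whether a packing exists.

\begin{theorem}\label{thm:reduce}
Let $G$ be a graph on $V$ with $\Delta(\overline G)<\min\{\frac{n+r}{3},\frac{4n}{5}\}$.
Then $G$ has a perfect fair-triangle packing if and only if $G_{\rm x}$ has a partition into $2$-paths.
Given such a partition, the packing can be found in $O(n^2)$ time.
\end{theorem}
\begin{proof}
The bichromatic edges of a perfect fair-triangle packing form a partition into $2$-paths.
Conversely, a partition into $2$-paths is a fair partition $\mc T$ whose set $I$ of internal conflicts in $\overline G$ consists of at most $n$ monochromatic pairs.
If $I$ is nonempty, pick $f\in I$, and let $H$ be $\overline G$ with the edges of $I\setminus\{f\}$ deleted.
Lemma~\ref{lem:mono} turns $\mc T$ into a solution for $H$ in $O(n)$ time.
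Every conflict of $\overline G$ internal to the new partition belongs to $I\setminus\{f\}$, and in particular is monochromatic.
After at most $n$ such rounds, no internal conflict is left.
\end{proof}

\subsection{The complete algorithm}

Figure~\ref{fig:alg} puts the two phases together.

\begin{figure}[htb]
\begin{center}
\framebox{
\begin{minipage}{0.92\textwidth}
Algorithm {\sc FairRepair}:\\
Input: A bicolored graph $G$ on $V$ with $\Delta(\overline G)\le\mu(n,r)$;
\begin{itemize}
\parskip=0pt
\item[1.] If $(n,r)$ is exceptional, let $\mc T$ be the partition given by Lemma~\ref{lem:exc}.
Otherwise, let $\mc T$ be any fair partition.
\item[2.] While some triple contains a bichromatic non-edge $f$, update $\mc T$ by Lemmas~\ref{lem:blue} and~\ref{lem:red}.
Take as conflicts $f$ and the bichromatic non-edges between different triples.
({\em Comment:} There are at most $2n$ rounds.)
\item[3.] While some triple contains a non-edge $f$, update $\mc T$ by Lemma~\ref{lem:mono}.
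Take as conflicts $f$ and all non-edges between different triples.
({\em Comment:} There are at most $n$ rounds, and $f$ is always monochromatic.)
\item[4.] Return $\mc T$.
\end{itemize}
\end{minipage}}
\end{center}
\caption{Finding a perfect fair-triangle packing at the threshold.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
For all positive integers $n$ and $r$ with $n\le r\le\frac32 n$, the answer to Problem~\ref{prob} is $\mu(n,r)$.
Equivalently, the least minimum degree that forces a perfect fair-triangle packing is $\frac94 n-1$ if $(n,r)$ is exceptional, and
\[
\max\left\{\left\lceil \frac{8n-r-2}{3}\right\rceil,\ \left\lceil \frac{3n+r-1}{2}\right\rceil\right\}
\]
otherwise.
In every graph with at least this minimum degree, {\sc FairRepair} finds a perfect fair-triangle packing in $O(n^2)$ time.
\end{theorem}
\begin{proof}
Let $m=\mu(n,r)$.
By Theorem~\ref{thm:lower}, the answer is at most $m$.
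Now let $\Delta(\overline G)\le m$.
Since $m\le\nu(n,r)$, Steps~1 and~2 partition $G_{\rm x}$ into $2$-paths in $O(n^2)$ time, by Theorem~\ref{thm:paths}.

We have $3m<n+r$ and $2m\le3n-r$.
In the exceptional case these read $\frac94 n<\frac52 n$ and $\frac32 n\le\frac32 n$, and otherwise they follow from~(\ref{eq:mu}).
Adding them gives $5m<4n$.
So by Theorem~\ref{thm:reduce}, Step~3 produces a perfect fair-triangle packing in $O(n^2)$ time.
The second formulation holds because the minimum degree of $G$ is $3n-1-\Delta(\overline G)$.
\end{proof}

When one color has a large enough majority, it makes no difference how the other vertices are colored.

\begin{corollary}\label{cor:colors}
Fix a coloring of $3n$ vertices with any number of colors, whose largest color class has size $\beta$ with $\frac85 n<\beta\le2n$.
The least minimum degree that forces a partition into non-monochromatic triangles is $\lceil\frac{5n+\beta-2}{3}\rceil$.
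\end{corollary}
\begin{proof}
Call the largest class blue and all other vertices red, so that $r=3n-\beta$ satisfies $n\le r<\frac75 n$.
Let $m_0=\lfloor\frac{n+r-1}{3}\rfloor$.
Then $2m_0<\frac85 n<3n-r$, so $\mu(n,r)=m_0$.
The stated degree is $3n-1-m_0$, and it suffices by Theorem~\ref{thm:main}.

For the converse, let $m=m_0+1=\lceil\frac{n+r}{3}\rceil$.
Then $m\le r$, and $r<\frac75 n$ gives $m>2a$.
Every non-monochromatic triangle contains a red vertex, so Lemma~\ref{lem:space} shows that no smaller degree suffices.
\end{proof}

Because every repair is local, the algorithm can also correct a partition that was computed without regard to the forbidden pairs.

\begin{corollary}\label{cor:local}
Suppose that $(n,r)$ is not exceptional and that $\Delta(\overline G)\le\mu(n,r)$.
Let $\mc T$ be a fair partition whose triples contain $q$ non-edges of $G$ in total.
Then $G$ has a perfect fair-triangle packing that contains all but at most $16q$ triples of $\mc T$.
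\end{corollary}
\begin{proof}
Run Steps~2 and~3 from $\mc T$.
Suppose that $q_1$ of the $q$ non-edges are bichromatic and $q_2$ are monochromatic.
Step~2 has at most $q_1$ rounds, so it changes at most $4q_1$ triples.
Each fair triple has one monochromatic pair, so Step~3 has at most $q_2+4q_1$ rounds, each changing at most three triples.
The total is at most $16q_1+3q_2\le16q$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

We have determined the minimum degree that forces a perfect fair-triangle packing for every feasible number of red and blue vertices.
The color ratio that tolerates the most forbidden pairs is asymptotically $7:8$.

We leave three questions open.
First, for $r>\frac75 n$ the threshold is governed by divisibility, whereas the space barrier of Lemma~\ref{lem:space} needs $m>2(r-n)$.
In this range, does $\Delta(\overline G)\le\min\{2(r-n),\,n-1\}$ guarantee disjoint fair triangles covering all but a bounded number of vertices?
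Second, what are the thresholds for larger cliques, and for colorings with three or more colors outside the range of Corollary~\ref{cor:colors}?
Third, our results concern feasibility and give no approximation ratio for edge weights.
Can a heaviest perfect fair-triangle packing be approximated within a constant factor in all graphs that meet the threshold, as it can in complete graphs~\cite{GCM26}?

\appendix

\section{A table of notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning \\
\hline
$3n$, $r$ & The numbers of vertices and of red vertices \\
\hline
$a$, $b$ & The numbers $r-n$ and $2n-r$ of red- and blue-dominant triples \\
\hline
$\overline G$, $G_{\rm x}$ & The complement and the bichromatic subgraph of $G$ \\
\hline
$H$, $m$ & A conflict graph and a bound on its maximum degree \\
\hline
$e(v,Y)$ & The number of vertices of $Y$ that conflict with $v$ \\
\hline
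$\mu(n,r)$ & The largest $m$ that guarantees a perfect fair-triangle packing \\
\hline
$\nu(n,r)$ & The largest $m$ that guarantees a partition of $G_{\rm x}$ into $2$-paths \\
\hline
$Y^\circ$ & The vertices of $Y$ that a blue vertex can replace, keeping $Y$ fair \\
\hline
\end{tabular}
\end{center}

\end{document}
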